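# Reconstruction of Infinite Integer Sets from Pairwise Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaganathan and Hassibi showed that a random set of $O(n^{1/2-\epsilon})$ integers in an interval of length $n$ can be recovered from its pairwise distances. Their algorithm starts from the largest distance. We ask what happens for an infinite random set, which has no largest distance.

For infinite sets their sparsity condition is the exact condition for uniqueness. Select each positive integer $z$ independently with a nonincreasing probability $p_z$. If the expected number of points up to $n$ is $O(n^{1/2-\epsilon})$ for some $\epsilon>0$, the distance set almost surely determines the set up to shift and reversal. Otherwise continuum many inequivalent sets have the same distances, with the same multiplicities. Recovery, however, outlasts uniqueness. As long as $\sum p_z^2<\infty$, the true set is the only solution of its own density, and under a mild growth condition a polynomial-time algorithm finds it. When $\sum p_z^2=\infty$, the distances carry no information. The uniqueness and density results also hold without monotonicity.

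## 1 Introduction

Consider the infinite set $V=\{0,1,3,7,15,\dots\}$, whose pairwise distances form the set $W=\{0,1,2,3,4,6,7,8,12,14,15,\dots\}$. We study when such a set $V$ can be recovered from $W$. For $U\subseteq\mathbb Z$ and $d\ge1$, write

$$W(U)=\{|u-u'|:u,u'\in U\},\qquad r_U(d)=\#\{u\in U:u+d\in U\}.$$

A *motion* is a map $g(x)=\pm x+c$ with $c\in\mathbb Z$. The sets $gV$ are called *copies* of $V$, or *equivalent* to $V$, and they all have the same distances. A *solution* is any $U\subseteq\mathbb Z$ with $W(U)=W$.

The infinite problem differs from the finite one in two ways. There is no largest distance to locate two of the points. Also, a short distance may be realized arbitrarily far away, so a competing solution can postpone each distance for as long as it likes.

### 1.1 Phase Retrieval

Let $\mathbf x\in\ell^2(\mathbb Z)$ be a nonnegative signal with support $V$. Its Fourier magnitude determines its autocorrelation, whose support is $V-V$. Our problem is therefore support recovery for signals of infinite duration. For bounded objects, Fienup, Crimmins and Holsztynski [4] approached it by intersecting translates of the autocorrelation support.

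### 1.2 Additive Number Theory

A *perfect difference set* is a set $U$ with $r_U(d)=1$ for every $d\geq 1$. Such sets are built by repeatedly adding a remote pair of points at the first missing distance; see Lev [5] and Cilleruelo and Nathanson [6]. They can be made arbitrarily thin, so sparsity alone does not give uniqueness. We therefore study typical sets, in the random model of Erdős and Rényi [7].

## 2 Contributions

Jaganathan and Hassibi [1] recover a uniformly random $O(n^{1/2-\epsilon})$-element subset of $\{0,\dots,n-1\}$ from its distance set. The method is developed further in [2]. Novikov and White [3] give a faster algorithm for Gaussian point sets in higher dimensions, again for exponents below $1/2$. These guarantees concern finite sets with particular distributions, and all the algorithms begin with extreme distances. The size of the distance set of a finite random set was determined by Hegarty and Miller [8].

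For infinite sets, earlier work treats constructions [5, 6] and computability questions about distance sets [9]. We know of no earlier uniqueness or recovery theorem for infinite random sets.

We find the exact conditions for both in the monotone model, and they are different. Between them lies a range in which $W$ has continuum many inequivalent solutions and still reveals which one produced it. That range includes counting functions $\sqrt n/(\log n)^{\beta}$ for every $\beta>1/2$, which exceed every $n^{1/2-\epsilon}$.

## 3 Main Result

Let $p:\mathbb Z\to[0,1]$ satisfy $\sum_zp_z=\infty$, and let $V$ contain each integer $z$ independently with probability $p_z$. Then $V$ is almost surely infinite. Put $W=W(V)$ and

$$k(n)=\sup_{|X|=n}\ \sum_{z\in X}p_z,\qquad \sigma=\sum_zp_z^2 .$$

We call $p$ *sparse* if $k(n)=O(n^{1/2-\epsilon})$ for some $\epsilon>0$. The $n$-th largest value of a sparse $p$ is at most $k(n)/n=O(n^{-1/2-\epsilon})$, so sparsity implies $\sigma<\infty$.

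When $\sigma<\infty$, list the support of $p$ in order of nonincreasing probability, and let $X_n$ be the set of the first $n$ terms. We call $p$ *monotone* if $p_z=0$ for $z\le0$ and $p_1\ge p_2\ge\cdots$. In that case we take $X_n=\{1,\dots,n\}$. In both cases $k(n)=E|V\cap X_n|$.

**Theorem 3.1 (Main Result).** *The following hold with probability one.*

*(i) If $p$ is sparse, every solution is a copy of $V$. So is every $U$ for which $W(U)$ and $W$ differ in only finitely many elements.*

*(ii) If $\sigma<\infty$, every solution $U$ with $\liminf_n|U\cap X_n|/k(n)>0$ is a copy of $V$, and $V$ itself satisfies this condition.*

*(iii) If $p$ is monotone and not sparse, there are continuum many pairwise inequivalent sets $U$ with $r_U=r_V$.*

*(iv) If $p$ is monotone and $\sigma=\infty$, then $r_V(d)=\infty$ for every $d\ge1$.*

Part (ii) identifies $V$ among the solutions. The next result does this efficiently, without knowledge of $p$.

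**Theorem 3.2.** *Suppose that $p$ is monotone, that $\sigma<\infty$, and that $p_z\ge z^{\delta-1}$ for some $\delta>0$ and all large $z$. Let $v_0=\min V$. Almost surely, for all large $n$, Algorithm 1 computes $(V-v_0)\cap[0,n]$ from $W\cap[0,n]$ using $O(n^{3/2})$ arithmetic operations and table look-ups.*

## 4 Theory

Write $D=V-V=W\cup(-W)$. The first two steps below adapt the steps of the same names in [1]. There they are applied to points known to belong to the unknown set. We apply them to the points of an arbitrary competing solution.

### 4.1 Intersection Step

For a finite set $T$, let

$$I(T)=\bigcap_{a\in T}(D+a).$$

Call $T$ *consistent* if $T-T\subseteq D$, or equivalently $T\subseteq I(T)$. If $U$ is a solution and $T\subseteq U$, then $U\subseteq I(T)$.

For sparse $p$, we will show that $I(T)$ can be infinite only if all but boundedly many points of $T$ lie in one copy of $V$. If we know only that $\sigma<\infty$, this can fail. It remains true that every sufficiently large consistent subset of $X_n$ lies in a copy of $V$.

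### 4.2 Graph Step

For integers $v\ne b$, a *rival* of $(v,b)$ is a pair $(y,z)\neq(v,b)$ with $y-z=v-b$. A point $v\in V\setminus\{b\}$ is *$b$-ambiguous* if some rival of $(v,b)$ has both entries in $V$.

Suppose $v\in V\setminus\{b\}$ is not $b$-ambiguous. If $b\in V$, then $\{v,b\}$ is an edge of the graph of unique distances used in [1]. If $b\notin V$, then $v-b\notin D$. The first fact prevents us from deleting a point of $V$, and the second prevents us from inserting one.

### 4.3 Completion Step

This step produces false solutions. It is the pair-adding construction of [5, 6], run with prescribed multiplicities $r(d)$.

Suppose $U$ is finite, with $\min U=0$, $\max U=b$ and $r_U\le r$. Given $w\ge1$, choose $y>2b+w$ such that $r\ge2$ on $[y-b,y+w]$. Add $y$ to $U$. If $r_U(w)<r(w)$, add $y+w$ as well.

The distances between new and old points lie in $[y-b,y+w]$, exceed $b+w$, and occur at most twice each. Hence $r_U\le r$ still holds.

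## 5 Algorithm

**Algorithm 1** (Recovery of an initial segment)

**Input:** $W\cap[0,n]$.  **Output:** $U=(V-v_0)\cap[0,n]$.

1. Put $m=\lfloor\log_2n\rfloor$. Find a largest consistent set $T\subseteq\{1,\dots,m\}$ by exhaustive search.
2. Compute $Z=I(T)\cap[-m^{10},m^{10}]$.
3. If $|\max Z|<|\min Z|$, replace $Z$ by $-Z$. Put $U=(Z-\min Z)\cap[0,m^9]$.
4. For $x=m^9+1,\dots,n$ in turn, add $x$ to $U$ if $x-u\in W$ for every $u\in U$.

Steps 1, 2 and 4 are justified by Lemma 6.8, and step 3 by Lemma 6.2. The guarantee is asymptotic, and the exponents have not been optimized.

## 6 Proof of Main Theorem

Until the proof of Theorem 3.2 is complete, we assume $\sigma<\infty$. Statements that hold "for all large $n$" follow from the Borel–Cantelli lemma once their failure probabilities are summable.

Put $q_d=\sum_zp_zp_{z+d}\le\sigma$. For $d\ne0$, this is the expected number of pairs in $V$ at distance $|d|$. For every $R\ge1$,

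$$p_z\le\sqrt{\sigma/R}\quad(z\notin X_R),\qquad q_d\le2\Big(\sigma\sum_{z\notin X_R}p_z^2\Big)^{1/2}\quad(d\notin X_R-X_R).\tag{1}$$

The second bound is Cauchy–Schwarz, since one of $z,z+d$ lies outside $X_R$. In particular, $q_d\to0$ as $|d|\to\infty$.

A rival of $(v,b)$ either avoids $v$ or equals $(2v-b,v)$. Therefore

$$\sum_{\text{rivals }(y,z)\text{ of }(v,b)}\Pr\{v,y,z\in V\}\le p_v\,(q_{v-b}+p_{2v-b}).\tag{2}$$

The first lemma is the standard disjointness argument of Erdős and Tetali [10]; see also [11].

**Lemma 6.1.** *Let $(S_i)$ be a countable indexed family of nonempty finite sets with $\mu=\sum_i\Pr\{S_i\subseteq V\}<\infty$. Let $t\ge1$ be an integer and let $\Delta\ge1$. With probability at least $1-e^{-t}$, the following holds. Every subfamily whose members lie in $V$, and in which each member meets at most $\Delta$ members including itself, has at most $e\mu+t\Delta$ members.*

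*Proof.* Let $Y$ count the ordered $t$-tuples of pairwise disjoint members contained in $V$. Independence gives $EY\le\mu^t$. If some subfamily violates the conclusion, choosing its members one at a time gives $Y>(e\mu)^t$. Now apply Markov's inequality. ∎

Let $\mathcal G_n$ be the set of motions that send some point of $X_{n^6}$ into $X_n$. This set is deterministic, and $|\mathcal G_n|\le2n^7$.

**Lemma 6.2.** *Almost surely:*

*(a) $gV\cap g'V$ is finite whenever $g\ne g'$, and any two distinct integers lie together in $gV$ for only finitely many $g$.*

*(b) For all large $n$, every motion $g$ with $|gV\cap X_n|\ge4$ belongs to $\mathcal G_n$.*

*(c) For all large $n$ and all $g\ne g'$, we have $|gV\cap g'V\cap X_n|\le50\log n$.*

*Proof.* (a) Let $h=g'^{-1}g$. Then $|gV\cap g'V|$ counts the $z$ with $\{z,hz\}\subseteq V$. The motion $h$ has at most one fixed point. The other $z$ contribute at most $\sum_zp_zp_{hz}\le\sigma$ in expectation, which proves the first claim. In particular, every $r_V(d)$ is finite. The second claim follows because a motion is determined by the preimages of two points.

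(b) Fix a sign and distinct $a_1,\dots,a_4\in X_n$. By Hölder's inequality and (1), the expected number of $c$ for which all four points $\pm a_i+c$ lie in $V\setminus X_{n^6}$ is at most

$$\sum_{z\notin X_{n^6}}p_z^4\le\sigma^2n^{-6}.$$

There are at most $2n^4$ choices of the sign and the points, so (b) fails with probability $O(n^{-2})$.

(c) By (b), we may assume $g,g'\in\mathcal G_n$. Each set $\{z,hz\}$ meets at most three such sets. Apply Lemma 6.1 with $t=\lceil16\log n\rceil$. With probability at least $1-n^{-16}$,

$$|gV\cap g'V|\le1+e\sigma+3t\le50\log n .$$

There are at most $4n^{14}$ pairs $g,g'$. ∎

**Lemma 6.3.** *Almost surely, for every integer $b$, infinitely many points of $V\setminus\{b\}$ are not $b$-ambiguous.*

*Proof.* Fix $b$. We have $\sum p_v=\infty$, and $q_{v-b}+p_{2v-b}\to0$ as $|v|\to\infty$. So there are disjoint finite sets $B_1,B_2,\dots$ avoiding $b$, with $1\le\sum_{v\in B_j}p_v\le2$ and $q_{v-b}+p_{2v-b}\le2^{-j}$ on $B_j$.

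The events $V\cap B_j\ne\emptyset$ are independent and have probability at least $1-1/e$, so infinitely many occur. By (2), the expected number of $b$-ambiguous points in $\bigcup_jB_j$ is finite. ∎

**Lemma 6.4.** *Almost surely, the following holds for every $U$ and $g$. If $U\setminus gV$ is finite, and $W(U)$ and $W$ differ in finitely many elements, then $U=gV$.*

*Proof.* We may take $g$ to be the identity. Put $B=U\setminus V$.

Suppose $b\in V\setminus U$. By Lemma 6.3, infinitely many $v\in V$ are not $b$-ambiguous and satisfy $v-b=u-u'$ for some $u,u'\in U$. There are four cases.

- If $u,u'\in V$, then $u'=b$, which is impossible.
- If $u,u'\in B$, there are finitely many choices of $v$.
- If $u\in V$ and $u'\in B$, then $v\in V\cap(V+b-u')$, where $b\ne u'$.
- If $u\in B$ and $u'\in V$, then $v\in V\cap(b+u-V)$.

By Lemma 6.2(a), the last two cases also allow only finitely many $v$. This contradiction shows that $V\subseteq U$.

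If now $b\in B$, Lemma 6.3 gives infinitely many $v\in V\subseteq U$ with $|v-b|\in W(U)\setminus W$. Hence $B$ is empty. ∎

**Lemma 6.5.** *If $p$ is sparse, there is a constant $t$ such that the following holds almost surely. For every finite $T$ with $I(T)$ infinite, some motion $g$ satisfies $|T\setminus gV|<3t$.*

*Proof.* By sparsity, $\sum_zp_z^{2t/(t+1)}<\infty$ for some integer $t\ge2$. Young's convolution inequality then gives $\sum_dq_d^t<\infty$.

Fix distinct integers $a_1,\dots,a_t$, and let $x$ be another integer. The probability that $x-a_1,\dots,x-a_t$ are realized by $t$ disjoint pairs in $V$ is at most $\prod_iq_{x-a_i}$. By Hölder's inequality, this is summable in $x$. So almost surely, for every choice of the $a_i$, only finitely many $x$ admit such pairs.

Now fix $T$, and let $\mathcal C$ be the set of motions $g$ with $|gV\cap T|\ge2$. By Lemma 6.2(a), $\mathcal C$ is finite, and only finitely many integers lie in two of the corresponding copies. We can therefore choose $x\in I(T)\setminus T$ such that:

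- $x\in gV$ for at most one $g\in\mathcal C$;
- no $t$ of the differences $x-a$, $a\in T$, are realized by disjoint pairs in $V$.

Let $g$ be the motion in the first condition if there is one, and any motion otherwise. For each $a\in T\setminus gV$, write $x-a=y_a-z_a$ with $y_a,z_a\in V$.

If $y_a=y_{a'}$ with $a\ne a'$, the copy $V+x-y_a$ contains $x,a,a'$. If $z_a=z_{a'}$, the copy $x+z_a-V$ does. In either case that copy must be $gV$, contrary to $a\notin gV$. Thus the $y_a$ are distinct, and so are the $z_a$.

Each pair $\{y_a,z_a\}$ therefore meets at most two others. If there were $3t$ pairs, $t$ of them would be disjoint, contrary to the choice of $x$. ∎

**Proof of Theorem 3.1(i).** Suppose $W(U)$ and $W$ differ in finitely many elements. Then $U$ is infinite. For each finite $T\subseteq U$, the set $I(T)$ contains all but finitely many points of $U$.

Exhaust $U$ by finite sets $T_1\subseteq T_2\subseteq\cdots$ with $|T_1|=3t+1$. Lemma 6.5 gives motions $g_j$ with $|T_j\setminus g_jV|<3t$. Each $g_jV$ contains two points of $T_1$, so by Lemma 6.2(a) one motion $g$ occurs infinitely often. Hence $|U\setminus gV|<3t$, and Lemma 6.4 gives $U=gV$. ∎

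We now drop sparsity, so $q_d$ may tend to zero arbitrarily slowly. The next lemma says that an integer outside a copy is compatible with few points of that copy. Let $Y_n$ consist of $X_n$ and the integers in $[-n^{10},n^{10}]$.

**Lemma 6.6.** *Fix $\eta>0$. Almost surely, for all large $n$, all motions $g$ and all $b\in Y_n\setminus gV$,*

$$\#\{v\in gV\cap X_n:v-b\in D\}\le\eta k(n)+\log^3n .$$

*Proof.* By Lemma 6.2(b), it suffices to treat the at most $8n^{17}$ pairs $(g,b)\in\mathcal G_n\times Y_n$. Fix one, and put $J=g^{-1}X_n$ and $b'=g^{-1}b$. When $b'\notin V$, the quantity to be bounded is the number of $b'$-ambiguous points in $J$.

Consider the sets $\{v,y,z\}$, indexed by $v\in J\setminus\{b'\}$ and by the rivals $(y,z)$ of $(v,b')$. The factor $q_{v-b'}+p_{2v-b'}$ is at most $\sigma+1$. The number of $v$ for which it exceeds $\eta/3$ is bounded in terms of $\eta$ and $p$ alone. By (2), this family has

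$$\mu\le\eta k(n)/3+O(1),$$

uniformly in $g$ and $b$.

Suppose $b'\notin V$. Form a subfamily by choosing one rival in $V$ for each $b'$-ambiguous $v\in J$. A point $w\in V$ plays the role of $v$ at most once. If it plays the role of $z$, then $v\in V\cap(V+b'-w)\cap J$, where $b'\ne w$. If it plays the role of $y$, then $v\in V\cap(w+b'-V)\cap J$. By Lemma 6.2(c), each of these two sets has at most $50\log n$ elements.

So each member of the subfamily meets at most $\Delta=3+300\log n$ members. Lemma 6.1 with $t=\lceil19\log n\rceil$ bounds its size by $\eta k(n)+O(\log^2n)$. The total failure probability over all $(g,b)$ is at most $8n^{-2}$. ∎

We next pass to a small subset without additive relations, a device familiar from clique bounds for random Cayley graphs [12]. Fix $0<\gamma<1$, and put

$$R=\lceil n^\gamma\rceil,\qquad s=\lceil\log^2n\rceil,\qquad F=X_R-X_R .$$

Call $(a_1,\dots,a_s)\in X_n^s$ *generic* if $\sum_ic_ia_i\notin F$ for every nonzero integer vector $c$ with $\sum_i|c_i|\le8$. Since $0\in F$, the entries of a generic tuple are distinct, and so are its differences $a_i-a_j$ with $i\ne j$.

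**Lemma 6.7.** *There is $\kappa=\kappa(\gamma)>0$ such that the following holds almost surely for all large $n$. Every generic tuple whose entries form a consistent set has at least $\kappa s$ entries in one copy of $V$.*

*Proof.* Fix a generic tuple. Let $\Lambda=\{a_i-a_j:i\ne j\}$, and let $\Gamma$ be the graph on $V$ that joins two points when their difference is in $\Lambda$. Its edges have $m=\binom s2$ possible lengths. Put $K=\lceil10/\gamma\rceil$ and $L=Ks$. We first exclude two configurations.

*Matchings.* For large $n$, (1) gives $q_d\le1/16$ for all $d\notin F$. The probability that $\Gamma$ has at least $m/2$ disjoint edges of different lengths is therefore at most $2^m16^{-m/2}=2^{-m}$.

*Stars.* A star with $j\ge2$ leaves has vertices $z+\lambda_0,\dots,z+\lambda_j$, where $\lambda_0=0$ and $\lambda_1,\dots,\lambda_j\in\Lambda$ are distinct. By genericity, at most one vertex lies in $X_R$. So the $j-1$ smallest inclusion probabilities are at most $\rho=\sqrt{\sigma/R}$. The product of the other two is at most $\frac12\sum_ip_{z+\lambda_i}^2$.

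Summing over $z$ and the $\lambda_i$, the expected number of such stars is at most

$$s^{2j}\,j\sigma\rho^{j-1}\le\tau^j,\qquad\text{where }\tau=2(1+\sigma)s^2\rho^{1/2}.$$

For large $n$, we have $2\tau\le n^{-\gamma/5}$. An integer $\ell$ has at most $2^\ell$ compositions. Hence the probability that $\Gamma$ contains vertex-disjoint stars, each with at least two leaves and with at least $L$ leaves in total, is at most

$$\sum_{\ell\ge L}(2\tau)^\ell\le2n^{-2s}.$$

Since $\sum_nn^s(2^{-m}+2n^{-2s})<\infty$, for all large $n$ neither configuration occurs for any generic tuple.

*A dense subgraph.* Suppose now that the tuple is consistent. Choose a subgraph $H$ of $\Gamma$ with one edge of each of the $m$ lengths. Let $C$ be the vertex set of a maximal family of disjoint two-leaf stars in $H$. Then $|C|<3L/2$. The edges that avoid $C$ form a matching, so more than $m/2$ edges meet $C$.

Assign each neighbour of $C$ outside $C$ to one adjacent vertex of $C$. The vertices that receive at least two neighbours receive fewer than $L$ in total. The others receive at most $|C|$ in total. Thus more than $m/2$ edges lie on at most $4L$ vertices.

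After adding isolated vertices, we have a graph on exactly $4Ks$ vertices with average degree $\bar d\ge(s-1)/(8K)$. By convexity, for large $n$ some two vertices $y\ne y'$ have at least

$$\frac{\bar d(\bar d-1)}{4Ks}\ge\frac{s}{300K^3}$$

common neighbours.

*Finding the copy.* For each common neighbour $z$, write

$$y-z=a_i-a_j,\qquad y'-z=a_{i'}-a_{j'},\qquad i\ne j,\quad i'\ne j'.$$

Let $\mathbf e_1,\dots,\mathbf e_s$ be the standard basis of $\mathbb Z^s$, and put $\phi=\mathbf e_i-\mathbf e_j-\mathbf e_{i'}+\mathbf e_{j'}$. Then $\sum_l\phi_la_l=y-y'$. So $\phi\neq0$, and by genericity $\phi$ does not depend on $z$.

If $\|\phi\|_1=4$, there are at most four choices of $(i,j)$, and hence of $z$. This is impossible for large $n$. Therefore $\phi=\mathbf e_\alpha-\mathbf e_\beta$ for some $\alpha\ne\beta$, and each $z$ is of one of two types:

- $j=j'$ and $i=\alpha$, so that $a_j=z+a_\alpha-y$ lies in $V+a_\alpha-y$;
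- $i=i'$ and $j=\beta$, so that $a_i=y+a_\beta-z$ lies in $y+a_\beta-V$.

Distinct $z$ of the same type give distinct entries. We may take $\kappa=1/(600K^3)$. ∎

**Lemma 6.8.** *Fix $0<\epsilon<1$. Almost surely, for all large $n$, the following holds. For every consistent $T\subseteq X_n$ with $|T|\ge\epsilon k(n)+n^\epsilon$, there is a motion $g$ such that*

$$T\subseteq gV\qquad\text{and}\qquad I(T)\cap Y_n=gV\cap Y_n .$$

*Proof.* Put $\gamma=\epsilon/4$, $\theta=4^{-1/\kappa}$ and $\eta=\theta\epsilon$, with $\kappa$ from Lemma 6.7. Fix $V$ satisfying Lemmas 6.2, 6.6 and 6.7. We claim that $|T\cap gV|>\theta|T|$ for some $g$.

Suppose not, and sample $a_1,\dots,a_s$ independently and uniformly from $T$. The sample fails to be generic with probability at most

$$(2s+1)^8R^2/n^\epsilon=o(1).$$

The probability that some copy $gV$ with $g\in\mathcal G_n$ contains at least $\kappa s$ entries is at most

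$$2n^7\,2^s\theta^{\kappa s}=2n^72^{-s}=o(1).$$

Both bounds are uniform in $T$. A sample that avoids both events contradicts Lemmas 6.7 and 6.2(b). This proves the claim.

For this $g$ and large $n$, we have $|T\cap gV|>\eta k(n)+\log^3n$. Every $b\in I(T)$ satisfies $v-b\in D$ for all $v\in T\cap gV$. Lemma 6.6 therefore gives $I(T)\cap Y_n\subseteq gV$. In particular $T\subseteq gV$, which in turn implies $gV\subseteq I(T)$. ∎

**Proof of Theorem 3.1(ii).** Since $k(n)\to\infty$, the strong law for independent indicators gives $|V\cap X_n|/k(n)\to1$. If $p$ is sparse, the rest follows from part (i). Otherwise $k(n)\ge n^{1/3}$ for infinitely many $n$.

Almost surely, Lemma 6.8 holds for every rational $\epsilon\in(0,1)$. Given $U$, choose a rational $\epsilon\in(0,1/3)$ with $|U\cap X_n|\ge2\epsilon k(n)$ for all large $n$. The lemma then applies to $T=U\cap X_n$ for infinitely many $n$. Since $U\subseteq I(T)$, it gives motions $g_n$ with

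$$U\cap[-n^{10},n^{10}]\subseteq g_nV.$$

Eventually these copies all contain two fixed points of $U$. By Lemma 6.2(a), one motion $g$ occurs infinitely often. Thus $U\subseteq gV$, and Lemma 6.4 gives equality. ∎

**Proof of Theorem 3.2.** Since $\sigma<\infty$, we have $\delta<1/2$. Put $\epsilon=\delta/2$. For large $N$ we have $k(N)\ge Np_N\ge N^\delta$, so almost surely

$$|V\cap[1,N]|\ge\epsilon k(N)+N^\epsilon\quad\text{for all large }N.\tag{3}$$

Also, $V$ misses $(N,2N]$ with probability at most $\exp(-N^\delta/2)$. Hence it meets all but finitely many of these intervals.

By (3), the set $T$ in step 1 is large enough for Lemma 6.8 at scale $m$. So step 2 gives $Z=gV\cap[-m^{10},m^{10}]$ for some $g$ with $T\subseteq gV$.

By Lemma 6.2(b), $g(x)=\pm x+c$ with $|c|\le2m^6$. One end of $Z$ is therefore $g(v_0)$, which has absolute value at most $3m^6$. The other end has larger absolute value, because $V$ meets $(m^7,2m^7]$. Step 3 thus returns $(V-v_0)\cap[0,m^9]$.

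In step 4, suppose inductively that $U=(V-v_0)\cap[0,x-1]$. Put $N=v_0+x-1$ and $T'=V\cap[1,N]$. By (3), Lemma 6.8 applies to $T'$ at scale $N$. Since $|T'|>50\log N$, Lemma 6.2(c) shows that the resulting motion is the identity. Hence $N+1\in V$ if and only if $N+1\in I(T')$, which is the test applied to $x$.

For large $n$, only distances up to $n$ are consulted. Steps 1–3 cost $O(n\log^2n)$. Step 4 costs $O(nk(n))=O(n^{3/2})$, since $k(n)\le\sqrt{\sigma n}$. ∎

We turn to the negative statements, and no longer assume $\sigma<\infty$.

**Lemma 6.9.** *If $p$ is monotone and not sparse, then almost surely $r_V\ge2$ on arbitrarily long intervals.*

*Proof.* Fix $\ell\ge1$, and put $h=2\ell$ and $\eta=1/(8h)$. There are infinitely many $N$ with $p_N\ge\rho:=N^{-1/2-\eta}$, since otherwise $p$ would be sparse. For such $N$, we can couple $V$ with a subset $V'$ that contains each element of $[1,N]$ independently with probability $\rho$.

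Let $M=\lfloor N/(6h)\rfloor$, with $N$ so large that $M\ge\ell$. For $x\in(3hM,3hM+M]$ and $0\le j<h$, define

$$Q_j(x)=\#\{a\in(3jM,3jM+M]:\ a\in V',\ a+x+\lfloor j/2\rfloor\in V'\}.$$

The second point lies in $(3(h+j)M,\,3(h+j+1)M]$. So different $j$ use disjoint parts of $[1,N]$, and the functions $Q_j$ are independent.

Put $\mu=M\rho^2\asymp N^{-2\eta}$. For $x\ne x'$,

$$EQ_j(x)=\mu,\qquad EQ_j(x)^2\le\mu^2+\mu,\qquad E[Q_j(x)Q_j(x')]\le\mu^2+2\rho\mu .$$

The last bound holds because at most $2M$ pairs of terms share a point. Hence $S=\sum_x\prod_jQ_j(x)$ satisfies

$$\frac{E[S^2]}{(ES)^2}\le\Big(1+\frac{2\rho}{\mu}\Big)^h+\frac1M\Big(1+\frac1\mu\Big)^h=1+o(1),$$

since $\rho/\mu\to0$ and $\mu^{-h}\asymp N^{1/4}$. So $\Pr\{S>0\}\to1$ along these $N$.

When $S>0$, there is an $x$ with $r_V\ge2$ on $[x,x+\ell-1]$. Such an interval therefore exists with probability one, for every $\ell$. ∎

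**Proof of Theorem 3.1(iii).** Let $w_1,w_2,\dots$ list every positive integer infinitely often. Starting from $\{0\}$, apply the completion step with $r=r_V$ and $w=w_1,w_2,\dots$ in turn. By Lemma 6.9, there are infinitely many choices of $y$ at each stage.

The union $U$ satisfies $r_U\le r_V$. If $r_U(w)<r_V(w)$, a pair at distance $w$ was added at every occurrence of $w$. Then $r_U(w)=\infty$, a contradiction. Hence $r_U=r_V$.

At each stage $y$ is the next element of $U$, so different sequences of choices give different sets. We obtain continuum many infinite sets with minimum $0$, and two such sets are equivalent only if they are equal. ∎

**Proof of Theorem 3.1(iv).** Monotonicity gives

$$\sum_{z\ge1}p_zp_{z+d}\ge\sum_{z>d}p_z^2=\infty.$$

Split the pairs $\{z,z+d\}$ into two classes by the parity of $\lfloor z/d\rfloor$. Pairs in the same class are disjoint, and the sum diverges over at least one class. The second Borel–Cantelli lemma completes the proof. ∎

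In the monotone model, uniqueness can also be read off from $W$ itself.

**Corollary 6.1.** *Let $p$ be monotone. Almost surely, the solution is unique up to equivalence if and only if the runs of consecutive integers in $W$ have bounded length.*

*Proof.* If $p$ is not sparse, both properties fail, by Lemma 6.9 and Theorem 3.1(iii). If $p$ is sparse, the solution is unique. Suppose the runs were unbounded. Then $I(\{1,\dots,\ell\})$ would be infinite for every $\ell$. Lemma 6.5 would give $r_V(1)\ge\ell-1-6t$ for every $\ell$, contrary to Lemma 6.2(a). ∎

## 7 Examples

Take $p_z=z^{-\alpha}(\log(z+2))^{-\beta}$ for $z\ge1$, with $0<\alpha<1$ and $\beta\ge0$. Almost surely:

| Parameters | Inequivalent solutions | Recovery of $V$ |
|---|---|---|
| $\alpha>1/2$ | one | by Algorithm 1 |
| $\alpha=1/2$, $\beta>1/2$ | continuum many | by Algorithm 1 |
| $\alpha=1/2$, $\beta\le1/2$; or $\alpha<1/2$ | continuum many | impossible |

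Parts (i) and (ii) of Theorem 3.1 place no restriction on where the probabilities sit. For instance, take any sequence of distinct integers, such as the primes or the squares, and keep its $j$-th term with probability $j^{-0.51}$. The resulting set is almost surely determined, up to equivalence, by its distances.

The negative statements need some regularity. The powers of two, kept with probability one, have $\sigma=\infty$ but no repeated distance. We have not characterized uniqueness for all non-monotone $p$.
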